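# The proof strength of presolving with dominating columns

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how strong a certificate format must be in order to certify presolving with dominating columns. We consider bounded pure integer programs and six reductions: deletion of redundant rows, bound tightening, two forms of duality fixing, and two dominating columns rules of Gamrath, Koch, Martin, Miltenberger and Weninger. The answer is the Frege system for binary programs and Extended Frege for general integer programs. These systems certify the reductions with polynomial overhead, and every format that does so and is closed under substitution simulates them on CNF formulas. This holds even if the format only has to certify programs that the reductions solve completely, in every order. We also obtain unconditional separations. On general integer programs with $n$ variables and $O(n)$-bit data, one round of dominating columns can leave a branch-and-bound tree with $O(n)$ leaves, although every tree with general disjunctions and every VIPR certificate for the original program has size $2^{\Omega(n)}$. Without the dominating columns rules, trees can be postsolved with polynomial overhead.

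**Mathematics Subject Classification** Primary 90C10 · 03F20; Secondary 90C11 · 90C57

## 1 Introduction

An integer programming solver proves optimality for a presolved problem and then maps the optimal solution back to the input. We ask what it takes to map back the *proof*. In linear programming this is routine, because dual solutions can be postsolved [2]. In integer programming the role of the dual solution is played by a branch-and-cut tree.

Presolving techniques are surveyed by Savelsbergh [21] and Achterberg et al. [1]. Gamrath et al. [10] derived bounds and fixings from pairs of dominating columns, and observed that a few such fixings can trigger thousands of further reductions. These rules discard feasible points, so they cannot be expressed directly in the certificate format VIPR of Cheung et al. [6]. SCIP 10 therefore certifies only the presolved problem [14]. Hoen et al. [13], van Doornmalen et al. [9] and Demirović et al. [8] certify presolving in richer formats. This leaves open whether the additional strength is necessary, or whether some other short branch-and-cut proof of the original problem always exists.

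We answer this question for bounded pure integer programs and the six reductions of Sect. 2. None of them adds a row or a column or changes a matrix entry. Nevertheless, certifying them is as hard as simulating the standard strong systems of propositional logic. Frege suffices for binary programs, and Extended Frege suffices in general. Conversely, every format that is closed under substitution and certifies the reductions with polynomial overhead simulates the respective system on CNF formulas (Corollary 2). The programs used for the converse are solved in polynomial time by any exhaustive application of the six reductions. For branch-and-bound trees, and for VIPR on general integer programs, we show unconditionally that an exponential overhead is unavoidable (Theorem 2). The reason is that a dominance fixing can act as an AND or OR gate, while a dominance bound change can copy a value.

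The closest earlier result is due to Buss and Thapen [5, Theorem 2.4]. They showed that a proof system which is closed under restrictions and simulates blocked clause addition without new variables must simulate extended resolution. We take from them the form of Corollary 2 and the idea of padding an instance. Guard variables that hide the padding were used by Yolcu and Heule [23], and Kołodziejczyk and Thapen [18] determined the strength of the general dominance rule of VeriPB. In all these systems a prover chooses new constraints to add. Our reductions only shrink the problem, and no choice has to be made correctly.

Section 2 fixes the notation. Section 3 treats the reductions for which trees can be postsolved, and Sect. 4 shows that dominating columns are not among them. In Sect. 5 we build programs on which presolving carries out a prescribed derivation in whatever order it works. The characterization follows in Sect. 6, and Sect. 7 contains concluding remarks.

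## 2 Notation and basics

A *program* $P$ has the form

$$\min\{c^Tx \mid Ax\le b,\ \ell\le x\le u,\ x\in\mathbb Z^n\} \tag{1}$$

with $m$ rows, integer data and finite bounds. Its binary encoding length is $|P|$, its *box* is $[\ell,u]\subseteq\mathbb R^n$, and $\mathrm{LP}(P)$ is the feasible set of its linear relaxation. A binary variable is an integer variable with bounds $0$ and $1$; we do not treat it as a separate type. An inequality is *redundant* if it holds on the box. An equation stands for two rows. As in [10], $x_j\succ x_i$ means that $j\ne i$, $c_j\le c_i$, and $a_{rj}\le a_{ri}$ for every row $r$.

### 2.1 Reductions

**Definition 1** A set $S'$ of inequalities *follows* from a set $S$ if, possibly after distinguishing the two values of one binary variable, each member of $S'$ is implied over the reals by the bounds and at most two members of $S$.

This can be tested in polynomial time. We consider the following reductions.

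- **(R1)** Delete a redundant row.
- **(R2)** If some row has no solution in the box with $x_j\ge\theta+1$, set $u_j:=\theta$.
- **(R3)** If $c_j\le0$ and column $j$ has no positive entry, fix $x_j=u_j$.
- **(R4)** Let $s$ be binary with cost $0$. Suppose that the rows in which $s$ has a positive entry are redundant for $s=0$, and those in which it has a negative entry are redundant for $s=1$. If the former rows with $s=1$ follow from the latter rows with $s=0$, fix $s=1$.
- **(R5)** If $x_j\succ x_i$ and some row has no solution in the box with $x_j=u_j$ and $x_i\ge\theta+1$, set $u_i:=\theta$.
- **(R6)** If $x_j\succ x_i$, $c_j\le0$, and every row with $a_{rj}>0$ holds at all points of the box with $x_i=\ell_i$ and $x_j\le\theta$, set $\ell_j:=\theta$.

Each rule includes its mirror image under $x\mapsto\ell+u-x$. We need one of these explicitly.

- **(R6′)** If $x_j\succ x_i$, $c_i\ge0$, and every row with $a_{ri}<0$ holds at all points of the box with $x_j=u_j$ and $x_i\ge\theta$, set $u_i:=\theta$.

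Here $\theta$ is an integer in the domain of the variable that is changed. A *run* is a sequence of reductions, each of which changes the program and uses the tightest $\theta$ for its variable or pair. Fixed variables are substituted at once. A run is *maximal* if no further reduction applies, and it *solves* a feasible program if it fixes all variables.

Rules (R2) and (R3) are bound tightening and duality fixing. Rule (R4) is a special case of the improved dual fixing criterion of Wang et al. [22]. They test the criterion by probing and propagation, whereas we use pairs of rows. Rules (R5) and (R6) are the integer versions of parts (iii), (iv) and parts (v), (vi) of [10, Theorem 3]. The cases in which they fix a variable correspond to parts (i), (ii) and parts (iii), (iv) of [10, Corollary 1].

### 2.2 Certificates

For an integer $\gamma$, let $P_\gamma$ be $P$ with the additional row $c^Tx\le\gamma-1$ and zero objective. A certificate for the lower bound $\gamma$ is a *refutation* of $P_\gamma$, that is, a proof of its infeasibility. If the hypothesis of a reduction holds for $P$, it holds for $P_\gamma$ with the same $\theta$.

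A *tree* branches on disjunctions $\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1$ with arbitrary integer $\pi,\pi_0$. It refutes $P$ if the relaxation is empty at every leaf. Let $\mathcal T(P)$ be the least number of leaves of such a tree. This model is also called stabbing planes, and it covers branch-and-cut with split cuts [3, 11].

A *Frege* system is a textbook propositional calculus over $\wedge,\vee,\neg$. *Extended Frege* may also introduce new variables as abbreviations, and hence reasons about circuits instead of formulas [7, 19]. To apply these systems to a program, we write each $x_j-\ell_j$ in binary and express rows and bounds by the usual polynomial-size formulas for linear inequalities. Conversely, we regard a CNF formula as a binary program with one row per clause.

**Definition 2** A program $Q$ is a *substitution instance* of $P$ if the variables of $P$ can be replaced by expressions $\alpha+\beta x_k$, with $\alpha,\beta\in\mathbb Z$ and $x_k$ a variable of $Q$, so that every bound of $P$ becomes redundant for $Q$ and every row of $P$ becomes redundant or a row of $Q$. A format is *closed under substitution* if every refutation of $P$ of size $\sigma$ then yields a refutation of $Q$ of size polynomial in $\sigma$, $|P|$ and $|Q|$.

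For binary programs this means substituting constants and literals. Integer affine maps pull disjunctions back to disjunctions, so $\mathcal T(Q)\le\mathcal T(P)$. One format *simulates* another on CNF formulas if its smallest refutations of such formulas are at most polynomially larger.

## 3 Postsolving trees

In this section the objective is zero, and $\theta$ need not be tightest. We first describe how a reduction moves points.

**Lemma 1** *Let one reduction turn $P$ into $P'$. There is a tree with at most three leaves such that, for each leaf, an integer affine map sends the points of $\mathrm{LP}(P)$ at that leaf into $\mathrm{LP}(P')$.*

*Proof* For (R1) use the identity. For (R2) use the identity on $x_j\le\theta$; the other side is empty. For (R3) set $x_j:=u_j$. For (R4) use the identity on $s\ge1$. On $s\le0$, branch on the binary variable from Definition 1 and set $s:=1$.

If $x_j\succ x_i$, then shifting a nonnegative amount from $x_i$ to $x_j$ preserves all rows [10, Lemma 1].

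For (R5) use the identity on $x_i\le\theta$. On the other side, if $x_i+x_j\le\theta+u_j$, shift until $x_i=\theta$. The case $x_i+x_j\ge\theta+u_j+1$ is empty, because shifting until $x_j=u_j$ would leave $x_i\ge\theta+1$.

For (R6) use the identity on $x_j\ge\theta$. On the other side, if $x_i+x_j\ge\theta+\ell_i$, shift until $x_j=\theta$. In the remaining case set $(x_j,x_i):=(\theta,\ell_i)$. Rows with $a_{rj}>0$ then hold by hypothesis. The other rows hold because this point is reached by shifting until $x_i=\ell_i$ and then increasing $x_j$. □

Applied to the programs $P_\gamma$, the lemma shows that all reductions preserve the optimal value.

**Theorem 1** *Let one reduction turn an infeasible program $P$ with $m$ rows into $P'$. Then $\mathcal T(P)\le3\,\mathcal T(P')$. If the reduction is one of (R1)–(R4), or a fixing by (R5), then $\mathcal T(P)\le\mathcal T(P')+3m$.*

*Proof* For the first bound, pull a tree for $P'$ back to each leaf of Lemma 1. For (R1)–(R3), only one leaf needs a copy.

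For a fixing by (R5), branch on $x_i+x_j\le\ell_i+u_j$. Shifting until $x_i=\ell_i$ works on all of this side, and the other side is empty.

For (R4), let $\alpha^Tx\le\beta$ be a row with a positive entry after substituting $s=1$. Branch on this inequality. The side $\alpha^Tx\ge\beta+1$ is refuted with three leaves, by branching on $s$ and on the variable from Definition 1. After all such rows have been treated, setting $s:=1$ maps the one remaining node into $\mathrm{LP}(P')$. □

Thus a run that avoids the dominating columns rules can be postsolved with an overhead linear in its length and in $m$.

## 4 Dominating columns as gates

We now show that the constant factors in Theorem 1 can accumulate.

### 4.1 Hidden products

**Example 1** Let $f$ and $g$ be integer affine forms with values in $[0,K]$ on the box. Add variables $y,y'\in[0,K]$ of cost $0$ and the rows

$$y+y'-K\le f,\qquad y+y'-K\le g,\qquad f+g\le y+y'. \tag{2}$$

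The substitution $y=f$, $y'=g$ makes these rows redundant, so they are of no help to a tree. However, $y'\succ y$, and the first two rows hold whenever $y=0$. Hence (R6) fixes $y'=K$ and leaves

$$y\le f,\qquad y\le g,\qquad y\ge f+g-K,\qquad y\ge0. \tag{3}$$

These are McCormick's inequalities [20]. If $g=Kp$ with $p$ binary, they state that $y=pf$. The mirror image of (2) is

$$f\le y+y',\qquad g\le y+y',\qquad y+y'\le f+g. \tag{4}$$

Here (R6′) fixes $y'=0$. For $f=Kp$ and $g=Kq$ with $p,q$ binary, the remaining rows state that $y=K(p\vee q)$.

We call an integer inequality *$h$-valid* if there are at most $h$ binary variables such that it holds on the relaxation under each assignment to them. A tree can add such an inequality at the cost of $2^h$ leaves, by branching on it and enumerating the assignments on the violated side.

### 4.2 Certificates in the original variables

VIPR certificates need not be trees. To cover them, we count only the inequalities in a proof and allow all Boolean reasoning for free. Hrubeš [16] uses a similar accounting for modal logics.

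**Definition 3** Let $H$ be a finite set of linear inequalities with real coefficients in the variables of $P$, containing the rows. An assignment of truth values to $H$ is *consistent* if any three members take their assigned values at a common integer point of the box. The set $H$ is a *linear certificate* if no consistent assignment makes all rows true. Let $\mathcal L(P)$ be the least cardinality of a linear certificate.

A VIPR refutation derives constraints from assumptions by linear combination, rounding, and discharging the two sides of a disjunction [6]. Let $H$ consist of the rows, the bounds, the inequalities of the refutation and all partial sums of its linear combinations. Consider a consistent assignment that makes the rows true. Bounds are true, sums and roundings of true inequalities are true, and one side of each disjunction is true. By induction, every derived constraint whose assumptions are true is true. This is impossible for the final contradiction.

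Hence $\mathcal L(P)$ is, up to a constant factor, a lower bound on the size of every VIPR refutation. The same argument with at most $n+1$ multipliers per leaf gives $\mathcal L(P)=O(m+n\,\mathcal T(P))$.

If $Q$ is a substitution instance of $P$, then substituting in a linear certificate for $P$ and adding the rows of $Q$ gives one for $Q$. Indeed, a consistent assignment for the new set that makes the rows of $Q$ true induces one for the old set that makes the rows of $P$ true.

We need a program that has no small linear certificate but becomes easy with products. There are a constant $\eta\in(0,1]$ and arbitrarily large cubic graphs on $\nu$ vertices in which every set of between $\nu/3$ and $2\nu/3$ vertices has at least $\eta\nu$ boundary edges [15]. Orient such a graph. Let $\delta(v)$ be the set of edges at $v$, and put $\sigma_{ve}=1$ if $e$ leaves $v$ and $\sigma_{ve}=-1$ if $e$ enters $v$. With $B=2^\nu$, the program $Q_\nu$ has variables $x_e\in\{0,1\}$, $z_e\in[0,B]$ and $d_v\in[-4B,4B]$. Its rows are $\sum_v d_v\le-1$ and

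$$\sum_{e\in J}\sigma_{ve}z_e-d_v\le B\sum_{e\in J}(1-x_e)+B\sum_{e\in\delta(v)\setminus J}x_e\qquad\text{for all } v \text{ and } J\subseteq\delta(v). \tag{5}$$

At integer points, the eight rows of $v$ are equivalent to $d_v\ge f_v:=\sum_{e\in\delta(v)}\sigma_{ve}x_ez_e$. Since $\sum_vf_v=0$, the program is infeasible.

**Lemma 2** $\mathcal L(Q_\nu)\ge2^{\eta\nu}/(2\nu+1)$.

*Proof* Choose all $x_e$ and $z_e$ independently and uniformly from their integer domains. For each vertex $v$, let $p^v$ be the point with these coordinates, with $d_v=f_v-1$, and with $d_{v'}=f_{v'}$ for $v'\ne v$. It violates only rows of $v$. Call an inequality *undecided* if it holds at $\nu/3$ or more of these points and also fails at $\nu/3$ or more.

Fix an inequality $\alpha^Td+\beta^Tz+\mu^Tx\le\mu_0$. It holds at $p^v$ if and only if $Y\le\alpha_v$, where

$$Y=\mu^Tx-\mu_0+\sum_{e=(v',v'')}\bigl(\beta_e+x_e(\alpha_{v'}-\alpha_{v''})\bigr)z_e.$$

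Number the vertices so that $\alpha_1\le\dots\le\alpha_\nu$, and put $k=\lceil\nu/3\rceil$. The inequality is undecided if and only if $\alpha_k<Y\le\alpha_{\nu-k+1}$. We may assume that this interval has length $\Delta>0$.

Then $\alpha_{i+1}-\alpha_i\ge\Delta/\nu$ for some $i$ with $k\le i\le\nu-k$. At least $\eta\nu$ edges join the first $i$ vertices to the others. For each such edge, at least one value of $x_e$ gives $z_e$ a coefficient of absolute value at least $\Delta/(2\nu)$ in $Y$. Except with probability $2^{-\eta\nu}$, some edge receives such a value. Given $x$ and the other coordinates of $z$, at most $2\nu$ values of this $z_e$ put $Y$ into the interval. So the inequality is undecided with probability at most $2^{-\eta\nu}+2\nu/B\le(2\nu+1)2^{-\eta\nu}$.

If $|H|$ is below the claimed bound, some choice of $x$ and $z$ leaves no member of $H$ undecided. Give each member the truth value that it takes at more than $2\nu/3$ of the points $p^v$. Any three members take these values at a common point. Each row fails at no more than one of the $\nu\ge4$ points and is therefore true. Thus $H$ is not a linear certificate. □

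### 4.3 One round of fixings

**Theorem 2** *For arbitrarily large $\nu$ there are infeasible programs $P$ of each of the following two kinds. In both, $P'$ arises from $P$ by fixings of type (R6) on disjoint pairs of columns.*

(i) *$P$ has $O(\nu)$ integer variables, $O(\nu)$ rows and non-zeros, and numbers of $O(\nu)$ bits. Both $\mathcal L(P)$ and $\mathcal T(P)$ are $2^{\Omega(\nu)}$, whereas $\mathcal T(P')\le8\nu+1$.*

(ii) *$P$ has $O(\nu^2)$ binary variables and matrix entries in $\{0,\pm1\}$. For every $\varepsilon>0$ we have $\mathcal T(P)=2^{\Omega(\nu^{1/3-\varepsilon})}$, whereas $\mathcal T(P')=O(\nu^3)$.*

*Proof* (i) Add to $Q_\nu$ a copy of (2) for each edge, with $K=B$, $f=z_e$ and $g=Bx_e$. Then $Q_\nu$ is a substitution instance of the result $P$, and Lemma 2 gives the lower bounds. After the fixings, $d_v\ge\sum_{e\in\delta(v)}\sigma_{ve}y_e$ is 3-valid, using the variables $x_e$ at $v$. These $\nu$ inequalities add up to $\sum_vd_v\ge0$.

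(ii) Let $k=\lfloor\frac18(\nu/\log_2\nu)^{2/3}\rfloor$ and consider the binary clique-coloring program

$$x_{i\lambda}+x_{j\lambda}+z_{ij}\le2,\qquad\sum_\lambda x_{i\lambda}\ge1,\qquad q_i+q_j-z_{ij}\le1,\qquad\sum_iq_i\ge k,$$

where $i$ and $j$ range over $\nu$ vertices, with $i<j$ in each pair, and $\lambda$ ranges over $k-1$ colors. Gläser and Pfetsch [11, Theorem 5] proved that its trees have size $2^{\Omega(n^{1/6-\varepsilon})}$ for every $\varepsilon>0$, where $n=\Theta(\nu^2)$ is the number of variables. This bound persists when we add (2) with $K=1$, $f=x_{i\lambda}$ and $g=q_i$ for all $i$ and $\lambda$.

After the fixings, $q_i\le\sum_\lambda y_{i\lambda}$ is 1-valid, using $q_i$. Next, $y_{i\lambda}+y_{j\lambda}\le1$ is 2-valid, using its own variables. Then, successively for $j=3,\dots,\nu$, the inequality $\sum_{i\le j}y_{i\lambda}\le1$ is 1-valid, using $y_{j\lambda}$. Together these give $k\le\sum_iq_i\le\sum_{i,\lambda}y_{i\lambda}\le k-1$. □

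Part (i) uses $3\nu/2$ fixings. By Theorem 1, the gap in tree size is therefore optimal up to the constant in the exponent.

## 5 Presolving in arbitrary order

Example 1 provides a single layer of gates. To feed one gate into the next, we must replace rows between two fixings, which the reductions cannot do. We first allow such replacements and then show how to dispense with them.

### 5.1 Scripts

**Definition 4** A *script* is a sequence $S_0,\dots,S_T$ of programs with zero objective such that $S_T$ contains the row $0\le-1$ and each step $t<T$ satisfies the following conditions.

(i) The box of $S_{t+1}$ is that of $S_t$, or arises from it by one bound change for which the hypothesis of (R6) or (R6′) holds in $S_t$.

(ii) With respect to the new box, the rows of $S_{t+1}$ follow from those of $S_t$. They contain no fixed variable.

(iii) A bound change fixes its variable, with one exception. Rule (R6′) may lower a bound without fixing if its hypothesis also holds for the rows of $S_{t+1}$, and step $t+1$ fixes the same variable by (R6′).

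The value at which a script fixes a variable is the *target* of that variable. It is one of the original bounds. Note that a step may drop rows.

**Lemma 3** *For constant $h$, an $h$-valid inequality can be added to a program by script steps of polynomial total size that change no bound.*

*Proof* For $h=0$, Farkas' lemma gives a nonnegative combination of rows and bounds that implies the inequality, with multipliers of polynomial length. Each partial sum, scaled to integers, follows from the previous one and one more row or bound.

For $h>0$, let $\alpha^Tx\le\beta$ be the inequality and $p$ one of the $h$ variables. Let the integer $K$ bound the multipliers of $p\le0$ and $p\ge1$ in the Farkas combinations of the $2^h$ assignments. Then $\alpha^Tx\le\beta+Kp$ and $\alpha^Tx\le\beta+K(1-p)$ are $(h-1)$-valid, and the inequality follows from these two. The auxiliary rows are dropped afterwards. □

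### 5.2 Turning a script into a program

**Theorem 3** *From a script $S_0,\dots,S_T$ one can construct in polynomial time a program $P$ with optimal value $1$ such that*

(i) *every maximal run of (R1)–(R6) has length polynomial in $|P|$ and solves $P$, and*

(ii) *$S_0$ is a substitution instance of $P_1$.*

*If $S_0$ is binary, so is $P$.*

*Proof* By repeating $S_0$, we may assume that step $0$ changes no bound. Add a new binary variable $\zeta$ and the row $\zeta\le0$ to every $S_t$. Drop all rows of $S_T$ except this one and $0\le-1$.

For a script variable $x_j$, let $\tau(j)$ be the first step that changes its bounds, or $T$ if there is none. Let $D_t(x)$ be the sum of the distances from their targets of the variables fixed in steps before $t$. On the box this function is affine and nonnegative. Let $\Lambda\ge1$ bound the absolute values of all matrix entries in the script, and let $C$ exceed the absolute values of all bounds.

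The program $P$ has the script variables with their original bounds, and binary *switches* $s_1,\dots,s_T,w$. We write $s_0=1$ and $s_{T+1}=w$. The objective is to minimize $w$. For each row $\alpha^Tx\le\beta$ of $S_t$ there is a row of *stage* $t$,

$$\alpha^Tx+\Lambda D_t(x)\le\beta+M(1-s_t)+Ms_{t+1}. \tag{6}$$

For each script variable there are two *lock rows*,

$$\pm x_j+C+\Lambda D_{\tau(j)}(x)\le M(1-w)+Ms_{\tau(j)}. \tag{7}$$

A row is *off* if one of its two terms with $M$ is non-zero. We choose $M>\Lambda$ so large that a row holds on the whole box whenever it is off. The rows coming from $\zeta\le0$ are the *marker rows*, and the row coming from $0\le-1$ in $S_T$ is the *last row*. Entries coming from $\Lambda D$ are *penalties*. A penalty is $-\Lambda$ if the target is the upper bound, and $+\Lambda$ otherwise.

Setting all switches to $1$ turns every row off, so $P$ is feasible. Setting all switches and $\zeta$ to $0$ leaves the rows of the original $S_0$ and makes all other rows of $P_1$ redundant. This proves (ii).

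For (i), we claim that until $s_T$ is fixed to $1$, there is at any time a $t<T$ with these properties:

(a) $s_1,\dots,s_t$ are fixed to $1$, and the other switches are unfixed.

(b) Every $x_j$ with $\tau(j)>t$ has its original bounds.

(c) Every variable with a target still has the target in its domain.

*The reductions preserve (a)–(c).* The marker rows of stages $t,\dots,T$ are not redundant, so they are present. For $t<k\le T$, the switch $s_k$ has the strictly largest entry in the marker row of stage $k$ and the strictly smallest entry in that of stage $k-1$. The switch $w$ has the strictly largest cost, and the strictly smallest entry in the last row. Hence no switch takes part in a dominance relation, and (R3) applies to none.

The rows of stage $t$ can be turned off by $s_{t+1}$. Every other row is redundant or can be turned off by either of two unfixed switches. So (R5) never applies, and (R2) can only fix $s_{t+1}=1$.

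Rule (R4) does not apply to $w$, because of its cost. It cannot fix $s_k=1$ for $k>t+1$: the choice $s_{k-1}=w=0$ turns off all rows in which $s_k$ is negative, while $\zeta=1$ and $s_{k+1}=0$ violate the marker row of stage $k$ with $s_k=1$. Nor can it fix any $s_k=0$: the choice $s_{k+1}=1$ turns off all rows in which $s_k$ is positive, while $\zeta=s_{k-1}=1$ violates the marker row of stage $k-1$ with $s_k=0$. This proves (a), with $t$ possibly increased by one.

Now consider a row that, for suitable values of the unfixed switches, is violated for all values of the script variables. A positive entry in such a row prevents (R3), (R4) and (R6) from raising the lower bound of a script variable. A negative entry prevents their mirror images from lowering its upper bound. The lock rows with $\tau(j)>t$ are of this kind, which gives (b). So is the last row, whose penalties give (c).

*Some reduction applies.* Assume (a)–(c) and that no row is redundant. Then only rows of stages $t,\dots,T$ and lock rows with $\tau(j)>t$ remain. If a variable occurring in $D_t$ is unfixed, all its entries are penalties, and (R3) applies. So assume that all these variables are fixed. By (c), $D_t=0$.

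Suppose that step $t$ changes a bound of $x_j$ and that the new bound has not yet been attained. The other variable of the dominance pair has its original bounds by (b). We check that the hypothesis of step $t$ holds in the current program.

The rows of stage $t$ are rows of $S_t$ with nonnegative terms added on the right. The box agrees with that of $S_t$, except possibly for the bound of $x_j$ that is to be changed, which does not affect the hypothesis. So the hypothesis holds for these rows. In the exceptional case of Definition 4(iii), the same is true for stage $t+1$, and no variable has $\tau=t+1$.

In every other row $x_j$ has a penalty. It is $-\Lambda$ for (R6) and $+\Lambda$ for (R6′), while the other variable has an entry in $[-\Lambda,\Lambda]$. These rows therefore respect the dominance relation, and by their sign they are exempt from the remaining condition. Thus the reduction applies.

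Otherwise, step $t$ changes no bound or its bound has been attained. Then the box of the script variables lies in that of $S_{t+1}$, and $D_{t+1}=0$. For $s_{t+1}=0$, the rows of stage $t$ are those of $S_t$, apart from deleted rows, which are implied by the bounds. By Definition 4(ii), the rows of stage $t+1$ with $s_{t+1}=1$ follow from them. So (R4) fixes $s_{t+1}=1$.

Consequently every maximal run reaches $s_T=1$. The last row then excludes $w=0$. Since reductions preserve feasibility and (R2) applies as long as $w$ is unfixed, the run fixes $w=1$. All rows are now redundant, and (R1) and (R3) apply until nothing is left. In particular, the optimal value is $1$.

*Runs are short.* Every reduction deletes a row or fixes a variable, except possibly (R6) and (R6′). If one of these does not fix its variable, its tightest $\theta$ is limited by a non-redundant row in which that variable has an entry other than a penalty. By (b), this is possible only for the variable of the current step $t$. For $t=T$ it is impossible, because the only such variable is the binary $\zeta$. Between two fixings, the bounds of all other variables are therefore constant, and the variable of step $t$ is tightened at most once for each partner. Hence a run has $O(m+n^2)$ steps. □

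**Corollary 1** *There are programs $P$ with optimal value $1$ that every maximal run solves in polynomial time, although $\mathcal L(P_1)\ge2^{|P|^{\Omega(1)}}$. There are binary programs with the same property and $\mathcal T(P_1)\ge2^{|P|^{\Omega(1)}}$.*

*Proof* By Lemma 3, the fixings and inequalities in the proof of Theorem 2 yield scripts of size polynomial in $\nu$. Apply Theorem 3. □

## 6 The strength of presolving

### 6.1 From refutations to programs

**Theorem 4** *From a CNF formula $F$ and an Extended Frege refutation of it, one can construct in polynomial time a program $P$ with optimal value $1$ such that every maximal run solves $P$ in polynomially many steps and $F$ is a substitution instance of $P_1$. From a Frege refutation one obtains a binary program with these properties.*

*Proof* We use the following standard translation [7, 19]. By introducing a variable for each subformula, an Extended Frege refutation becomes a polynomial-size resolution refutation of $F$ together with the defining clauses of a circuit. For a Frege refutation, every gate of this circuit unfolds to a subformula of the refutation.

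We may assume that the circuit consists of binary AND and OR gates over the literals of $F$. To achieve this, add the De Morgan dual of each gate. That a gate and its dual take opposite values is derived in topological order, with a constant number of resolution steps per gate. Unfolded gates do not grow.

Number the gates $1,\dots,G$ in topological order. We describe a script that creates binary variables $y_1,\dots,y_G$ with their defining clauses. It can then carry out the resolution refutation, since each resolvent follows from its premises by distinguishing the values of the pivot.

Let $p$ be a literal of $F$, a variable $y_k$ already created, or the constant $0$. A *wire of weight $K$ for $p$* is a variable $v\in[0,K]$ that occurs only in the equation $v=Kp$. The program $S_0$ consists of $F$ and all wires for literals and for $0$ that are needed below. Replacing each such wire by $Kp$ shows that $F$ is a substitution instance of $S_0$. By Theorem 3, it remains to construct the script.

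*Gates.* Let $y,y'$ be wires of weight $K$ for the inputs $p,q$ of gate $k$. Replace their equations by (2) for an AND gate or by (4) for an OR gate, with $f=Kp$ and $g=Kq$. The new rows follow from the old ones. Fix $y'$ as in Example 1.

If $K=1$ and $y_k$ does not yet exist, we take $y$ as $y_k$, and the remaining rows give its defining clauses. If $y_k$ exists, then $y=Ky_k$ is 3-valid, using $p$, $q$ and $y_k$. We add this equation by Lemma 3 and drop the other rows of $y$. Now $y$ is a wire of weight $K$ for $y_k$.

*Frege.* Create $y_1,\dots,y_G$ in this order, using only weight $1$. Whenever a wire for an earlier gate is needed, build it recursively from fresh wires for literals. The number of gate operations is at most the total size of the unfolded gates, which is polynomial. All variables are binary.

*Forks.* For a general circuit, unfolding is too expensive, so we split wires instead. Let $x$ be a wire of weight $K=K_1+K_2$ for $p$, where $K_1,K_2\ge1$. Take fresh wires $v_1,v,v_2$ for $0$, of weights $K_1,K,K_2$, and proceed as follows.

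1. Replace the equations of $x$ and $v_1$ by $x+v_1=Kp$. Then $v_1\succ x$, and $x+v_1\ge Kp$ holds whenever $v_1=K_1$ and $x\ge K_2$. So (R6′) lowers the upper bound of $x$ to $K_2$.

2. In the next program, replace this equation and $v=0$ by
$$x+v_1+v=Kp,\qquad v_1\ge K_1p.$$
These rows follow from the previous ones. For the last row, distinguish the values of $p$ and use $x\le K_2$. They also satisfy the hypothesis of the first bound change, as Definition 4(iii) requires. Moreover $v\succ x$, and $x+v_1+v\ge Kp$ holds whenever $v=K$. So (R6′) fixes $x=0$.

3. Now $v_1=K_1p$ and $v=K_2p$ are 1-valid. Add them and drop the rows of the second step. Replace $v=K_2p$ and $v_2=0$ by $v+v_2=K_2p$. Then $v_2\succ v$, and (R6′) fixes $v=0$.

We are left with wires $v_1$ and $v_2$ for $p$, of weights $K_1$ and $K_2$.

*Extended Frege.* In reverse topological order, define $W_k=\sum(1+W_l)$, where the sum has one term for each input of a gate $l$ that is fed by gate $k$. Then $W_k\le3^G$. Process the gates in topological order. For gate $k$, a gate operation of weight $1$ creates $y_k$. If $W_k>0$, a second gate operation creates a wire of weight $W_k$ for $y_k$. Forks split this wire into the wires of weights $1$ and $W_l$ that later gates require, where weight $0$ is omitted. This takes $O(G)$ operations with weights of $O(G)$ bits. □

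### 6.2 From runs to refutations

For the converse we follow a hypothetical solution through the run, as Kiesl et al. [17] do for clausal proofs. We use the fact that cutting plane derivations over Boolean variables, with coefficients in binary, translate into Frege derivations of polynomial size [4, 12]. In particular, Frege can derive every linear consequence of given inequalities in polynomial size.

**Theorem 5** *Suppose that a run of length $N$ solves a program $P$ with optimal value $\gamma$. Then $P_\gamma$ has an Extended Frege refutation of size polynomial in $|P|$ and $N$. If $P$ is binary, then $P_\gamma$ has a Frege refutation of size polynomial in $|P|$.*

*Proof* Apply the same reductions to $P_\gamma$, obtaining $P^0,\dots,P^N$. In $P^N$ the objective row is a false inequality between constants. Let $X^k$ be the image of $x$ under the first $k$ piecewise affine maps of Lemma 1. It suffices to derive the constraints of $P^{k+1}$ at $X^{k+1}$ from those of $P^k$ at $X^k$.

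Let $P$ be binary. Then every bound change is a fixing, and $N\le m+n$. Rules (R1)–(R4) leave the surviving variables unchanged. On feasible points, (R5) replaces $(x_j,x_i)$ by $(x_j\vee x_i,0)$ and (R6) replaces it by $(1,x_j\wedge x_i)$; the mirror images are dual. One of the two variables disappears each time. Hence every coordinate of $X^k$ is a formula in which each original variable occurs at most once.

For a single reduction, distinguish the values of the at most two variables involved. In each case, Lemma 1 shows that the case is contradictory or that the new constraints are linear consequences of the old ones and these values. This gives a Frege derivation of polynomial size. Substituting the formulas $X^k$ into it increases its size by a factor $O(n)$.

In general we represent the bits of $X^k$ by extension variables. Let $L$ be an integer affine form in Boolean variables with $|L|<2^q$. A polynomial-size circuit of full adders computes the bits of $L+2^q$. The linear equation of each adder has a constant-size derivation from its definition, and a weighted sum of these equations states that the output represents $L+2^q$. Depending on the leading bit, either $L\ge0$ or $L\le-1$ is a linear consequence.

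Use such circuits to evaluate the branching inequalities and the affine maps of Lemma 1 at $X^k$, and let the leading bits select $X^{k+1}$. In each of the at most three cases, the constraints of $P^{k+1}$ for the selected value are linear consequences of those of $P^k$, the adder equations and the branching inequalities. These constraints include the bounds, which show that the original number of bits suffices. Each reduction thus contributes a derivation of size polynomial in $|P|$. □

**Corollary 2** *Let $\Pi$ be a certificate format that is closed under substitution. Consider the programs $P$ that are solved by every maximal run of (R1)–(R6), and let $\gamma$ denote the optimal value.*

(i) *If $\Pi$ refutes $P_\gamma$ in size polynomial in $|P|$ for all such binary programs, then $\Pi$ simulates Frege on CNF formulas. Frege itself has such refutations.*

(ii) *If $\Pi$ refutes $P_\gamma$ in size polynomial in $|P|$ and the length of the longest run for all such programs, then $\Pi$ simulates Extended Frege on CNF formulas. Extended Frege itself has such refutations.*

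*Proof* Given a Frege or Extended Frege refutation of $F$, construct $P$ by Theorem 4. By assumption, $\Pi$ has a polynomial-size refutation of $P_1$. Closure under substitution turns it into one of $F$. The remaining statements are Theorem 5. □

## 7 Conclusions

Dominating columns change what is needed to certify presolving. Without them, our reductions add only polynomially many leaves per step to a branch-and-bound tree. With them, trees can incur an exponential overhead, and so can VIPR certificates on general integer programs. A format that is closed under substitution needs the strength of Frege for binary programs and of Extended Frege for general integer programs.

The instances are constructed for the purpose, and we make no claim that they resemble practical models. Independence of the order is proved for the six reductions of Sect. 2, and other presolvers might destroy the structure we use. The necessity part of Corollary 2 nevertheless applies to any format that must certify all runs of a larger rule set containing these six.

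The fork construction uses domains of exponential size, so the strength of presolving for polynomially bounded domains remains to be determined. We have also not treated continuous variables, and in particular the stuffing of singleton columns from [10].
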